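\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\Pa}{\mathit{Pa}}
\newcommand{\Fa}{\mathit{Fa}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\own}{\mathrm{owner}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\cand}{\mathrm{cand}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\set}{\mathrm{set}}
\newcommand{\nil}{\mathrm{nil}}

\title{Enumeration of Markov Equivalent DAGs with Constant Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

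\begin{document}
\maketitle

\begin{abstract}
Many procedures in causal inference run through all directed acyclic graphs
(DAGs) of a Markov equivalence class. Wienöbst, Luttermann, Bannach and
Li\'skiewicz (2023) showed how to do so with delay $O(n+m)$ for graphs with $n$
vertices and $m$ edges. They also found an order in which consecutive DAGs
differ in at most three edges, but needed delay $O(m^2)$ and exponential memory
to produce it. We give a deterministic algorithm that produces such an order
with \emph{constant} worst-case delay, reporting each DAG by the edges that
change. It uses $O(n+m)$ preprocessing time and $O(n+m)$ space. The same bounds
hold if an arbitrary set of edge directions is prescribed as background
knowledge, and thus for MPDAGs. The delay and the preprocessing time are optimal
up to constant factors, and the number three cannot be lowered.
\end{abstract}

\section{Introduction}
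Conditional independencies identify a causal DAG only up to its \emph{Markov
equivalence class} (MEC), which is usually given as a \emph{completed partially
directed acyclic graph} (CPDAG) \citep{verma1990,andersson1997}. A question
whose answer varies within the class, such as the size of a causal effect
\citep{maathuis2009}, can always be approached by listing the members. As there
may be exponentially many, listing algorithms are compared by their
\emph{delay}, the longest time spent between one output and the next.

To our knowledge, the best bounds for this task are those of
\citet{wienobst2023}. Their main algorithm, \textsc{mcs-enum}, branches over the
runs of a maximum cardinality search and has delay $O(n+m)$, also in the
presence of background knowledge. Its consecutive outputs may differ in many
edges. Their second algorithm, \textsc{shd3-enum}, explores the class by the
covered edge reversals of \citet{chickering1995} and keeps consecutive outputs
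within \emph{structural Hamming distance} (SHD) three, which they show to be
best possible. It has delay $O(m^2)$ and stores every DAG it has seen. They pose
a faster generation of such a sequence as an open problem.

Linear delay is unavoidable if every DAG is written from scratch. The usual
convention in combinatorial generation is therefore to keep one object in memory
and report how it changes. This convention suits graphical models, because
reversing an edge affects only two terms of any quantity of the form
$\sum_z f_z(\Pa(z))$. Under it, the linear extensions of a poset can be listed
in constant amortized time \citep{pruesse1994} and with constant delay
\citep{canfield1995}. This is the special case of our problem in which the
skeleton is complete and some directions are prescribed. Gray codes are also
known for the perfect elimination orderings of a chordal graph
\citep{chandran2003}, for all its acyclic orientations \citep{cardinal2023}, and
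for the ideals of a poset \citep{brenner2026}. These do not list an MEC:
exponentially many elimination orderings can describe one DAG, and arbitrary
acyclic orientations can have v-structures.

Our main result lowers the delay for an arbitrary MEC from $O(n+m)$ to $O(1)$
under this convention (Theorem~\ref{thm:cpdag}). The algorithm is deterministic,
needs linear preprocessing time and linear space, and performs at most three
covered edge reversals between outputs. If the DAGs are written out in full, it
yields a sequence of SHD at most three with delay $O(n+m)$, which answers the
open problem in its original output model as well. All guarantees persist under
background knowledge (Theorem~\ref{thm:fixed}).

The framework is assembled from known ideas. We define a spanning tree of the
class in the manner of reverse search \citep{avis1996}. On a complete skeleton,
it corresponds to the insertion scheme of \citet{varol1981}. We output its nodes
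alternately in pre- and postorder, a device that goes back to
\citet{sekanina1960}, was used to reduce delay by \citet{uno2003}, and also
underlies \textsc{shd3-enum}. What is new is that the tree can be walked in
constant time per step, although a single reversal may create or destroy
$\Omega(n)$ covered edges.

\section{Preliminaries}
Graphs have $n$ vertices and $m$ edges and are given by adjacency lists. We put
$N=n+m$, assume $N\ge2$, and take logarithms to base two. In a DAG $D$, the set
of parents of $z$ is $\Pa_D(z)$, and its \emph{family} is
$\Fa_D(z)=\Pa_D(z)\cup\{z\}$. By acyclicity, distinct vertices have distinct
families. A \emph{v-structure} is an induced subgraph $a\to b\leftarrow c$. The
SHD of two DAGs with the same skeleton is the number of edges they orient
differently. We write $[D]$ for the MEC of $D$.

\begin{fact}[\citet{verma1990}]\label{fact:vp}
Two DAGs are Markov equivalent exactly when their skeletons and their
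v-structures coincide.
\end{fact}

An edge $u\to v$ is \emph{covered} if $\Pa_D(v)=\Fa_D(u)$. As families are
distinct, at most one covered edge enters each vertex.

\begin{fact}[\citet{chickering1995}]\label{fact:covered}
Reversing a covered edge of a DAG yields a Markov equivalent DAG.
\end{fact}

If $D'$ arises from $D$ by reversing the covered edge $u\to v$, then
\begin{equation}\label{eq:flip}
\Pa_{D'}(v)=\Pa_D(u),\qquad
\Pa_{D'}(u)=\Fa_{D'}(v)=\Pa_D(u)\cup\{v\},\qquad
\Fa_{D'}(u)=\Fa_D(v),
\end{equation}
and all other vertices keep their parents. In particular, $v\to u$ is covered in
$D'$.

A \emph{PDAG} is a partially directed graph without directed cycles. A
\emph{consistent extension} of a PDAG $G$ is a DAG that has the skeleton and the
v-structures of $G$ and contains all its directed edges. The consistent
extensions of a CPDAG are the members of the MEC it represents. An \emph{MPDAG}
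is a PDAG closed under the orientation rules of \citet{meek1995}. We use these
models only through the following fact.

\begin{fact}[\citet{hauser2012,wienobst2021}]\label{fact:ext}
If a consistent extension exists, one can be computed in time $O(n+m)$ for a
CPDAG or an MPDAG, and in time $O(n^3)$ for a PDAG.
\end{fact}

Our model is the word RAM with words of $\Theta(\log N)$ bits and the standard
arithmetic and Boolean operations. The first DAG is written in full. Every later
DAG is output as the list of reversals made since the previous output, and at
that moment its sorted parent lists are available in memory. Delay bounds are
worst-case and include the time from the last output to termination.

\section{Enumerating an MEC with Constant Delay}\label{sec:mec}
Maintaining the covered edges one by one is too slow. In a star directed away
from its center all edges are covered, and reversing one of them uncovers all
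the others. However, the affected vertices have the same parents, and so they
can be treated as a unit. We arrange the search so that a reversal affects at
most three such units, all known in advance.

Fix a member $D_0$ of the class and write $P_z=\Pa_{D_0}(z)$. A \emph{group} is
a maximal set of vertices with the same parents in $D_0$. We number the vertices
$1,\dots,n$ in a topological order of $D_0$ in which every group is an interval.
The groups are numbered $1,2,\dots$ in the same order. We let $\gamma(z)$ be the
group of $z$ and put $\gamma(0)=0$.

A vertex set is \emph{static} if it consists of the $i$ smallest elements of
$\Fa_{D_0}(z)$ for some $z$ and some $i\ge0$. Each $P_z$ is static, and there
are at most $N+1$ static sets. They form a trie with root $\emptyset$, in which
every nonempty static set $Y$ is attached to $Y\setminus\{\max Y\}$. The routine
proof of the next lemma is in Appendix~\ref{app:mec}.

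\begin{lemma}\label{lem:setup}
A numbering as above exists. It can be computed in time $O(N)$, together with
the sorted sets $P_z$ and the trie.
\end{lemma}

\begin{definition}
Let $D\in[D_0]$. An edge $v\to u$ of $D$ is \emph{inverted} if $v>u$. We let
$\tp(D)$ be the largest tail of an inverted edge, with $\tp(D_0)=0$. A vertex
$v$ is \emph{movable} if a covered edge enters it. To \emph{move} $v$ is to
reverse this edge, and the result is denoted by $D^v$. The \emph{successors} of
$D$ are the DAGs $D^v$ for movable $v\ge\tp(D)$.
\end{definition}

No inverted edge touches a vertex larger than $\tp(D)$. Hence
\begin{equation}\label{eq:top}
\Pa_D(z)=P_z\ \text{ for } z>\tp(D),\qquad
\Pa_D(z)\subseteq\{1,\dots,\tp(D)\}\ \text{ for } z\le\tp(D).
\end{equation}

Figure~\ref{fig:tree} shows the successor relation for a small class. The
existence part of the next proof adapts an argument of \citet{chickering1995}.

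\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,semithick]
\node (v1) at (0,0.6) {$1$};
\node (v2) at (0,-0.6) {$2$};
\node (v3) at (1,0) {$3$};
\node (v4) at (2.1,0) {$4$};
\draw[->] (v1)--(v2); \draw[->] (v1)--(v3);
\draw[->] (v2)--(v3); \draw[->] (v3)--(v4);
\node (r) at (4.3,0) {$1234$};
\node (a1) at (6.2,0.6) {$1324$};
\node (a2) at (8.1,0.6) {$3124$};
\node (a3) at (10,0.6) {$4312$};
\node (b1) at (6.2,-0.6) {$2134$};
\node (b2) at (8.1,-0.6) {$2314$};
\node (b3) at (10,-0.6) {$3214$};
\node (b4) at (11.9,-0.6) {$4321$};
\draw[->] (r)--node[above]{\scriptsize 3}(a1);
\draw[->] (a1)--node[above]{\scriptsize 3}(a2);
\draw[->] (a2)--node[above]{\scriptsize 4}(a3);
\draw[->] (r)--node[below]{\scriptsize 2}(b1);
\draw[->] (b1)--node[below]{\scriptsize 3}(b2);
\draw[->] (b2)--node[below]{\scriptsize 3}(b3);
\draw[->] (b3)--node[below]{\scriptsize 4}(b4);
\end{tikzpicture}
\caption{A DAG $D_0$ and the tree on its MEC. Each DAG is named by one of its
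topological orders, and each arrow by the vertex moved. The output order is
$1234$, $3124$, $4312$, $1324$, $2314$, $4321$, $3214$, $2134$.}
\label{fig:tree}
\end{figure}

\begin{lemma}\label{lem:tree}
The successor relation forms a tree $T$ on $[D_0]$ with root $D_0$ and depth at
most $m$. A successor $D^v$ has the inverted edges of $D$ and one more, whose
tail is $v$. In particular, $\tp(D^v)=v$.
\end{lemma}

\begin{proof}
Successors lie in $[D_0]$ by Fact~\ref{fact:covered}. By~\eqref{eq:top}, all
parents of a vertex $v\ge\tp(D)$ are smaller than $v$. This gives the last two
claims. It remains to show that each $D\ne D_0$ is a successor of exactly one
DAG. Put $v=\tp(D)$. The DAGs having $D$ as a successor are those obtained from
$D$ by reversing a covered edge $v\to u$ with $u<v$. So we must show that there
is exactly one such edge.

Among the vertices $u<v$ with $v\to u$ in $D$, take the first in a topological
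order of $D$. Let $w\in\Pa_D(u)\setminus\{v\}$, so that $w<v$ by~\eqref{eq:top}.
Then $w$ is adjacent to $v$, as otherwise $w\to u\leftarrow v$ would be a
v-structure of $D$ but not of $D_0$. The choice of $u$ excludes $v\to w$, and
thus $w\in\Pa_D(v)$. Conversely, let $w\in\Pa_D(v)$. Again $w<v$, so $D_0$
contains $w\to v\leftarrow u$ while $D$ contains $w\to v\to u$. By
Fact~\ref{fact:vp}, $w$ and $u$ are adjacent, and $w\in\Pa_D(u)$ by acyclicity.
Hence $v\to u$ is covered.

Suppose $v\to u'$ is another covered edge with $u'<v$. Then $u$ and $u'$ have
the same parents in $D$ and are therefore nonadjacent. So $u\to v\leftarrow u'$
is a v-structure of $D_0$ but not of $D$, a contradiction.
\end{proof}

We next describe how the current DAG $D$ is stored. A \emph{record} $R$
represents a vertex set $\set(R)$. If this set is nonempty, $R$ holds its
largest element and a pointer to a record for the remaining elements, so that
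$R$ is the head of a sorted linked list. These two fields never change. A third
field, $\own(R)$, does.

The nodes of the trie are the \emph{static records}. We write $R_g$ for the
static record of the parent set of group $g$, and link $g$ and $R_g$ to each
other. Every vertex $z$ has two pointers $\pa[z]$ and $\fa[z]$. A record is
\emph{live} if it is static or the target of one of these pointers. We maintain
three invariants.
\begin{enumerate}
\item[(I1)] $\pa[z]$ represents $\Pa_D(z)$, and $\fa[z]$ represents $\Fa_D(z)$.
\item[(I2)] Distinct live records represent distinct sets.
\item[(I3)] For live $R$, we have $\own(R)=z$ if $\fa[z]=R$, and $\own(R)=\nil$
if there is no such $z$.
\end{enumerate}
For $D_0$ they are established in time $O(N)$ with static records alone. They
imply that $u\to z$ is a covered edge if and only if $u=\own(\pa[z])$.

Let $\cand(g)$ be the decreasing list of the members of group $g$ if
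$\own(R_g)\neq\nil$, and the empty list otherwise. Call $g$ \emph{active} if
$\cand(g)$ is nonempty. For $z>\tp(D)$ we have $\pa[z]=R_{\gamma(z)}$
by~\eqref{eq:top}, (I1) and (I2), and therefore
\begin{equation}\label{eq:cand}
z\text{ is movable}\iff z\in\cand(\gamma(z))\qquad\text{for all }z>\tp(D).
\end{equation}

The function \texttt{move} in Algorithm~\ref{alg:gray} updates the records. It
makes one lookup $\ext(X,v)$, where $v$ exceeds all elements of $\set(X)$. The
lookup returns the static record of $\set(X)\cup\{v\}$ if $X$ is static and that
record exists, and $\nil$ otherwise.

\begin{lemma}\label{lem:move}
Suppose (I1)--(I3) hold for $D$, and $v\ge\tp(D)$ is movable. After
$\mathtt{move}(v)$ they hold for $D^v$. The call returns at most three groups,
and $\cand(g)$ is unchanged for all other groups $g$.
\end{lemma}

\begin{proof}
The covered edge entering $v$ is $u\to v$. By~\eqref{eq:top}, $u$ and all its
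parents are smaller than $v$. Invariant (I1) follows from~\eqref{eq:flip}.

The only record that can become live is $C$, so (I2) can fail only if $C$ is
new. In this case $Y=\set(X)\cup\{v\}$ is not static. Otherwise $\set(X)$ would
be static, $X$ would be its static record by (I2), and the lookup would have
succeeded. The records $X$ and $B$ do not represent $Y$, and $v$ is the only
vertex with family $Y$ in $D^v$. It remains to exclude $\Pa_D(z)=Y$ for
$z\notin\{u,v\}$. If $z>v$, then $Y=P_z$ would be static. If $z<v$, then $D$
would contain $u\to v\to z$ and $D_0$ would contain $u\to v\leftarrow z$. Thus
$u$ and $z$ would be adjacent, with $u\to z$ in $D$ by acyclicity. This
contradicts $u\notin Y$.

The pointer $\fa[u]$ changes from $A$ to $B$, and $\fa[v]$ from $B$ to $C$. As
families are distinct, no other $\fa$-pointer has one of these three targets.
This gives (I3). No other owner changes, which proves the last claim.
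\end{proof}

\begin{algorithm}[t]
\caption{\textsc{gray-enum}.}\label{alg:gray}
\small
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\SetKwProg{Fn}{function}{}{end}
\SetKwFunction{Visit}{visit}\SetKwFunction{Branch}{branch}
\SetKwFunction{Move}{move}\SetKwFunction{Advance}{advance}
\Input{A DAG $D_0$.}
\Output{All DAGs in $[D_0]$.}
initialize the records, and let $\Lambda$ list the active groups\;
\Visit{$0,\emptyset,0$}\;
\BlankLine
\Fn{\Visit{$v,\Delta,d$}}{
  \lIf{$d$ is even}{output the current DAG}
  $g:={}$\Advance{$\infty,\Delta$}\;
  \While{$g>\gamma(v)$}{
    \lForEach{$z\in\cand(g)$}{\Branch{$z,d$}}
    $g:={}$\Advance{$g,\Delta$}\;
  }
  \If{$v>0$}{
    \lForEach{$z\in\cand(\gamma(v))$ with $z>v$}{\Branch{$z,d$}}
    \lIf{$v$ is movable}{\Branch{$v,d$}}
  }
  undo the changes that this call made to $\Lambda$\;
  \lIf{$d$ is odd}{output the current DAG}
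}
\Fn{\Branch{$z,d$}}{
  $\Delta':={}$\Move{$z$};\quad \Visit{$z,\Delta',d+1$};\quad undo the move\;
}
\Fn{\Advance{$p,\Delta$}}{
  \While{$\Delta\neq\emptyset$ and $\max\Delta\ge\nxt[p]$}{
    $h:=\max\Delta$;\quad remove $h$ from the caller's set $\Delta$\;
    \lIf{$h=\nxt[p]$ and $h$ is inactive}{delete $h$ from $\Lambda$}
    \lElseIf{$h>\nxt[p]$ and $h$ is active}{insert $h$ into $\Lambda$ after $p$}
  }
  \Return{$\nxt[p]$}\;
}
\Fn{\Move{$v$}}{
  $A:=\pa[v]$;\quad $B:=\fa[v]$;\quad $u:=\own(A)$;\quad $X:=\pa[u]$;\quad
  $C:=\ext(X,v)$\;
  \lIf{$C=\nil$}{$C:={}$a new record with element $v$ and pointer $X$}
  $\pa[v]:=X$;\quad $\fa[v]:=C$;\quad $\pa[u]:=C$;\quad $\fa[u]:=B$\;
  $\own(A):=\nil$;\quad $\own(B):=u$;\quad $\own(C):=v$\;
  \Return{$\{g \mid R_g\in\{A,B,C\}\}$}\;
}
\end{algorithm}

To find the successors, \textsc{gray-enum} keeps groups in a decreasing linked
list $\Lambda$, with pointers $\nxt[\cdot]$ and sentinels $\infty$ and $0$.
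There is no time to search for the place of a newly active group. Instead, the
groups returned by \texttt{move} wait in a set $\Delta$, and \texttt{advance}
updates each of them when the scan of $\Lambda$ reaches its place. The part of
the list that a recursive call relies on has been updated by then. Changes are
undone by restoring the overwritten fields in reverse order and discarding any
new record.

\begin{theorem}\label{thm:correct}
\textsc{gray-enum} traverses $T$ depth-first, visiting the successors $D^z$ of
each node in decreasing order of $z$. It outputs each DAG in $[D_0]$ exactly
once.
\end{theorem}

\begin{proof}
Consider a call $\mathtt{visit}(v,\Delta,d)$ in which the current DAG $D$
satisfies (I1)--(I3) and $\tp(D)=v$, and in which the following holds:
\begin{quote}
$(*)$ The list $\Lambda$ is decreasing, and a group $h>\gamma(v)$ with
$h\notin\Delta$ is in $\Lambda$ if and only if it is active.
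\end{quote}
The initial call is of this kind. We show by induction on the height of $D$ in
$T$ that such a call traverses the subtree of $D$ as claimed and restores all
data structures.

Whenever $\mathtt{advance}(p,\Delta)$ is called, $(*)$ holds, $p$ is in
$\Lambda$, and all elements of $\Delta$ are smaller than $p$. This is clear for
$p=\infty$, and the following argument carries it from one call to the next. A
group $h$ removed from $\Delta$ satisfies $\nxt[p]\le h<p$, so it is in
$\Lambda$ exactly if $h=\nxt[p]$. The update therefore preserves $(*)$. When
\texttt{advance} returns $g=\nxt[p]$, all remaining elements of $\Delta$ are
smaller than $g$. By $(*)$, if $g>\gamma(v)$, then $g$ is the largest active
group below $p$. If $g\le\gamma(v)$, there is no active group strictly between
$\gamma(v)$ and $p$.

At each call $\mathtt{branch}(z,d)$, the last value $g$ returned by
\texttt{advance} satisfies $g\le\gamma(z)$. So the groups above $\gamma(z)$ in
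$\Lambda$ are exactly the active ones. The vertex $z\ge v$ is movable, either
by~\eqref{eq:cand} or by the explicit test. By Lemmas~\ref{lem:tree}
and~\ref{lem:move}, the recursive call satisfies our assumptions. By induction,
it traverses the subtree of $D^z$ and restores the state.

It follows that the while-loop of \texttt{visit} runs through all active groups
above $\gamma(v)$ in decreasing order. By~\eqref{eq:cand}, this loop and the
lines after it branch on exactly the movable vertices $z\ge v$, in decreasing
order. Finally, each call of \texttt{visit} outputs its own DAG once.
\end{proof}

Only the lookups are not evidently constant-time operations. If we are content
with \emph{expected} linear preprocessing time, we can store the edges of the
trie in a perfect hash table \citep{fredman1984}. Appendix~\ref{app:mec} shows
that randomness is not needed.

\begin{lemma}\label{lem:lookup}
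With deterministic preprocessing in time $O(N)$ and with $O(N)$ space, the
lookups $\ext(X,v)$ of \textsc{gray-enum} can be answered with $O(1)$ worst-case
work per move.
\end{lemma}

\begin{theorem}\label{thm:delay}
\textsc{gray-enum} has preprocessing time $O(N)$, space $O(N)$ and delay $O(1)$.
Each output after the first arises from the previous one by at most three
covered edge reversals. The last output is at most one such reversal away from
the first.
\end{theorem}

\begin{proof}
The preprocessing bound follows from Lemmas~\ref{lem:setup}
and~\ref{lem:lookup}. A call of \texttt{visit} changes $\Lambda$ at most three
times, and a move overwrites $O(1)$ fields and creates at most one record. Each
of the at most $m+1$ levels of the recursion thus needs $O(1)$ words.

Call a move, or the undoing of a move, a \emph{step}. Each step reverses a
covered edge and takes constant time. The work before the first step, between
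two steps and after the last step is constant as well. Indeed, \texttt{advance}
takes constant time since $|\Delta|\le3$, every iteration of the while-loop of
\texttt{visit} branches at least once, and the scan of the decreasing list
$\cand(\gamma(v))$ stops at its first entry $z\le v$.

Number the steps $1,2,\dots$ Step $2i$ leaves a node of odd depth. If it goes
down, the node it enters is output directly after it. If it goes up, the node it
leaves is output directly before it. The root is output before step~$1$. So at
most three steps separate consecutive outputs. Unless $T$ is a single node, the
last step goes up to $D_0$ and is directly preceded by the last output.
\end{proof}

Starting from the DAG provided by Fact~\ref{fact:ext}, we obtain our main
result.

\begin{theorem}\label{thm:cpdag}
The MEC represented by a CPDAG can be enumerated deterministically with
worst-case delay $O(1)$, using preprocessing time and space $O(n+m)$.
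Consecutive DAGs, including the last and the first, have SHD at most three.
\end{theorem}

Writing the first DAG takes time $\Omega(n+m)$, and \citet[Fig.~4]{wienobst2023}
exhibit an MEC that has no listing with SHD at most two. So neither the
preprocessing time nor the distance can be improved. By (I1), the current DAG
can be read from the lists $\pa[z]$ in linear time, which settles their open
problem.

\begin{corollary}\label{cor:full}
The members of an MEC can be written out in full, with SHD at most three between
consecutive DAGs, with delay and space $O(n+m)$.
\end{corollary}

\section{PDAGs and MPDAGs}\label{sec:pdag}
Now let some edges of $D_0$ be marked as \emph{fixed}, and let $F$ be the set of
these directed edges. We want to list $[D_0]_F$, the members of $[D_0]$ that
contain $F$. By Lemma~\ref{lem:tree}, an inverted edge stays inverted on the way
down $T$. Hence $[D_0]_F$ forms a subtree $T_F$ containing the root. From now on
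we call a vertex movable only if the covered edge entering it is not in $F$. The
successors of a node are then exactly its successors in $T_F$.

We cannot afford to scan a group and skip the members whose covered edge is
fixed. Which members these are depends on the current owner of $R_g$, so we
prepare one list for each possible owner. Let $S$ be the parent set of group
$g$. For $1\le\rho\le|S|$, let $L[g,\rho]$ be the decreasing list of those
members $z$ of $g$ for which the edge from the $\rho$-th smallest element of $S$
to $z$ is not fixed. Every edge contributes at most one entry, and one pass over
the sorted parent lists builds all the lists in time $O(N)$.

For each vertex $z$ we store its position $\rk[z]$ in the increasing order of
$\Fa_D(z)$. We redefine
\[
\cand(g)=
\begin{cases}
L[g,\rk[u]] & \text{if } \own(R_g)=u\neq\nil,\\
\text{the empty list} & \text{otherwise.}
\end{cases}
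\]

\begin{lemma}\label{lem:rank}
Let $\mathtt{move}(v)$ also decrease $\rk[v]$ by one. Then the values $\rk[z]$
remain correct, and both~\eqref{eq:cand} and Lemma~\ref{lem:move} hold with the
new definitions.
\end{lemma}

\begin{proof}
Consider a move that reverses $u\to v$. As $u<v$, the family of $v$ loses a
smaller element and the family of $u$ gains a larger one. No other family
changes, so the positions remain correct. If $u=\own(R_g)$, then $\Fa_D(u)$ is
the parent set of group $g$, and $u$ is its $\rk[u]$-th smallest element. This
gives~\eqref{eq:cand}. The list $\cand(g)$ depends only on the owner of $R_g$
and on the position of that owner. Only the position of $v$ changes, and $v$
owns $B$ before the move and $C$ after it. So $\cand(g)$ is unchanged unless
$R_g\in\{A,B,C\}$.
\end{proof}

The proof of Theorem~\ref{thm:correct} now applies to $T_F$ as it stands. For
the delay, one operation remains to be accounted for: the test in \texttt{visit}
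whether $v$ itself is movable has to decide whether the edge from $\own(\pa[v])$
to $v$ is fixed. Again a perfect hash table would do, and again it can be
avoided (Appendix~\ref{app:pdag}).

\begin{lemma}\label{lem:test}
With deterministic preprocessing in time $O(N)$ and with $O(N)$ space, these
tests and the lookups $\ext(X,v)$ can be answered with $O(1)$ worst-case work
per move and per call of \texttt{visit}.
\end{lemma}

\begin{theorem}\label{thm:fixed}
For every DAG $D_0$ and every set $F$ of its edges, $[D_0]_F$ can be enumerated
deterministically with worst-case delay $O(1)$, using preprocessing time and
space $O(n+m)$. Consecutive DAGs, including the last and the first, are joined
by at most three covered edge reversals within $[D_0]_F$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rank} and the proof of Theorem~\ref{thm:correct}, the modified
algorithm traverses $T_F$ and outputs each node once. The head of $\cand(g)$ is
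found by $O(1)$ array accesses, and Lemma~\ref{lem:test} covers the lookups and
tests. The proof of Theorem~\ref{thm:delay} therefore gives the stated bounds.
\end{proof}

\begin{corollary}
The consistent extensions of an extendable MPDAG can be enumerated with the
guarantees of Theorem~\ref{thm:fixed}. The same holds for an extendable PDAG
once one consistent extension has been computed, which takes time $O(n^3)$.
\end{corollary}

\begin{proof}
Take $D_0$ from Fact~\ref{fact:ext}, and let $F$ consist of the directed edges
of the input. By Fact~\ref{fact:vp}, the consistent extensions are exactly the
members of $[D_0]_F$.
\end{proof}

In particular, a PDAG does not have to be closed under Meek's rules before the
enumeration starts.

\section{Conclusion}
Markov equivalent DAGs can be listed with constant delay, linear preprocessing,
linear space and at most three reversals per output, with or without background
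knowledge. One algorithm thus improves on both enumeration methods of
\citet{wienobst2023}. Our results are theoretical, and we report no experiments.
An implementation would most likely replace the deterministic lookups of the
appendix by two hash tables. We leave open whether constant delay is possible
for Markov equivalent maximal ancestral graphs.

\begin{thebibliography}{99}
\small

\bibitem[Aho et~al.(1974)]{aho1974}
Aho, A.~V.; Hopcroft, J.~E.; and Ullman, J.~D. 1974.
\emph{The Design and Analysis of Computer Algorithms}. Addison-Wesley.

\bibitem[Andersson et~al.(1997)]{andersson1997}
Andersson, S.~A.; Madigan, D.; and Perlman, M.~D. 1997.
A characterization of Markov equivalence classes for acyclic digraphs.
\emph{The Annals of Statistics}, 25(2): 505--541.

\bibitem[Avis and Fukuda(1996)]{avis1996}
Avis, D.; and Fukuda, K. 1996.
Reverse search for enumeration.
\emph{Discrete Applied Mathematics}, 65: 21--46.

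\bibitem[Brenner and Fink(2026)]{brenner2026}
Brenner, S.; and Fink, J. 2026.
Constant delay Gray code enumeration of ideals and antichains in posets.
arXiv:2603.28118.

\bibitem[Canfield and Williamson(1995)]{canfield1995}
Canfield, E.~R.; and Williamson, S.~G. 1995.
A loop-free algorithm for generating the linear extensions of a poset.
\emph{Order}, 12: 57--75.

\bibitem[Cardinal et~al.(2023)]{cardinal2023}
Cardinal, J.; Hoang, H.~P.; Merino, A.; Mi\v{c}ka, O.; and Mütze, T. 2023.
Combinatorial generation via permutation languages. V. Acyclic orientations.
\emph{SIAM Journal on Discrete Mathematics}, 37(3).

\bibitem[Chandran et~al.(2003)]{chandran2003}
Chandran, L.~S.; Ibarra, L.; Ruskey, F.; and Sawada, J. 2003.
Generating and characterizing the perfect elimination orderings of a chordal
graph. \emph{Theoretical Computer Science}, 307(2): 303--317.

\bibitem[Chickering(1995)]{chickering1995}
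Chickering, D.~M. 1995.
A transformational characterization of equivalent Bayesian network structures.
In \emph{Proceedings of UAI '95}, 87--98.

\bibitem[Fischer and Gawrychowski(2013)]{fischer2013}
Fischer, J.; and Gawrychowski, P. 2013.
Alphabet-dependent string searching with wexponential search trees.
arXiv:1302.3347.

\bibitem[Fredman et~al.(1984)]{fredman1984}
Fredman, M.~L.; Koml\'os, J.; and Szemer\'edi, E. 1984.
Storing a sparse table with $O(1)$ worst case access time.
\emph{Journal of the ACM}, 31(3): 538--544.

\bibitem[Hauser and B{\"u}hlmann(2012)]{hauser2012}
Hauser, A.; and Bühlmann, P. 2012.
Characterization and greedy learning of interventional Markov equivalence
classes of directed acyclic graphs.
\emph{Journal of Machine Learning Research}, 13: 2409--2464.

\bibitem[Maathuis et~al.(2009)]{maathuis2009}
Maathuis, M.~H.; Kalisch, M.; and Bühlmann, P. 2009.
Estimating high-dimensional intervention effects from observational data.
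\emph{The Annals of Statistics}, 37(6A): 3133--3164.

\bibitem[Meek(1995)]{meek1995}
Meek, C. 1995.
Causal inference and causal explanation with background knowledge.
In \emph{Proceedings of UAI '95}, 403--410.

\bibitem[P\u{a}tra\c{s}cu and Thorup(2014)]{patrascu2014}
P\u{a}tra\c{s}cu, M.; and Thorup, M. 2014.
Dynamic integer sets with optimal rank, select, and predecessor search.
In \emph{Proceedings of FOCS '14}, 166--175.

\bibitem[Pruesse and Ruskey(1994)]{pruesse1994}
Pruesse, G.; and Ruskey, F. 1994.
Generating linear extensions fast.
\emph{SIAM Journal on Computing}, 23(2): 373--386.

\bibitem[Ru\v{z}i\'c(2008)]{ruzic2008}
Ru\v{z}i\'c, M. 2008.
Constructing efficient dictionaries in close to sorting time.
In \emph{Proceedings of ICALP '08}, LNCS 5125, 84--95.

\bibitem[Sekanina(1960)]{sekanina1960}
Sekanina, M. 1960.
On an ordering of the set of vertices of a connected graph.
\emph{Publ. Fac. Sci. Univ. Brno}, 412.

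\bibitem[Uno(2003)]{uno2003}
Uno, T. 2003.
Two general methods to reduce delay and change of enumeration algorithms.
Technical report, National Institute of Informatics, Tokyo.

\bibitem[Varol and Rotem(1981)]{varol1981}
Varol, Y.~L.; and Rotem, D. 1981.
An algorithm to generate all topological sorting arrangements.
\emph{The Computer Journal}, 24(1): 83--84.

\bibitem[Verma and Pearl(1990)]{verma1990}
Verma, T.; and Pearl, J. 1990.
Equivalence and synthesis of causal models.
In \emph{Proceedings of UAI '90}, 255--270.

\bibitem[Wien{\"o}bst et~al.(2021)]{wienobst2021}
Wienöbst, M.; Bannach, M.; and Li\'skiewicz, M. 2021.
Extendability of causal graphical models: Algorithms and computational
complexity. In \emph{Proceedings of UAI '21}.

\bibitem[Wien{\"o}bst et~al.(2023)]{wienobst2023}
Wienöbst, M.; Luttermann, M.; Bannach, M.; and Li\'skiewicz, M. 2023.
Efficient enumeration of Markov equivalent DAGs.
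In \emph{Proceedings of AAAI '23}, 12313--12320. Extended version:
arXiv:2301.12212.

\end{thebibliography}

\appendix
\section{Missing Proofs}
We use three results on sets of one-word keys. A \emph{dictionary} for $r$ keys
occupies $O(r)$ words. It decides in constant worst-case time whether a given
key is present and, if so, returns a word stored with it.

\begin{fact}[{\citet[Theorem~3]{ruzic2008}}]\label{fact:ruzic}
A dictionary for $r$ keys can be built deterministically in time
$O(r(\log\log(r+3))^2)$.
\end{fact}

\begin{fact}[\citet{fredman1984}]\label{fact:fks}
A dictionary for $r$ keys from $\{1,\dots,U\}$ can be built deterministically in
time polynomial in $U$ and working space $O(r+1)$, by searching exhaustively for
the parameters of the two-level hashing scheme.
\end{fact}

\begin{fact}[\citet{patrascu2014}]\label{fact:fusion}
A set of $O(\log N)$ keys can be maintained deterministically in linear space so
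that insertions and rank queries take constant time.
\end{fact}

\subsection{Section~\ref{sec:mec}}\label{app:mec}

\begin{proof}[Proof of Lemma~\ref{lem:setup}]
Start from any topological order, and sort all parent lists by one bucket sort.
Strings over $\{1,\dots,n\}$ of total length $O(N)$ can be sorted
lexicographically in time $O(N)$ \citep{aho1974}. Sorting the parent lists in
this way reveals the groups. Order the groups by their earliest members. If
$u\to z$ is an edge, then $u$ is a parent of the earliest member of the group of
$z$, so the group of $u$ comes strictly earlier. Numbering the vertices group by
group therefore gives a topological order. Now sort each family under the new
numbering, sort the families lexicographically, and build the trie by comparing
each family with the previous one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lookup}]
We build dictionaries only where the trie can pay for them, as
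\citet{fischer2013} do in string searching. The other lookups are slow, but they
can be predicted long before they are needed.

\emph{Tables.} Write $(X,v)$ for the trie edge from the record $X$ to the record
of $\set(X)\cup\{v\}$, and $|X|$ for $|\set(X)|$. Each inner node of the trie
stores one of its outgoing edges directly. The remaining edges are \emph{side
edges}. Map each side edge to the leaf reached from its lower end along directly
stored edges. This map is injective, since the edge is the last side edge on the
path from the root to that leaf. The leaves are families of $D_0$, and so
\begin{equation}\label{eq:side}
\sum_{\text{side edges }(X,v)}(|X|+1)\ \le\ \sum_z|\Fa_{D_0}(z)|\ =\ N.
\end{equation}

For a vertex $v$ with $k=|P_v|\ge1$ and for $0\le s<k$, let $K_{v,s}$ consist of
the records $X$ such that $(X,v)$ is a side edge, $\set(X)\subseteq P_v$ and
$|X|=s$. To compute these sets, bucket the side edges by $v$, mark $P_v$ in an
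array, and read each $\set(X)$. By~\eqref{eq:side} this takes time $O(N)$. We
identify static records with numbers up to $N+1$, sort all sets $K_{v,s}$ by one
bucket sort, and attach to each key the lower end of its edge.

We have $|K_{v,s}|\le k^s$. If $s\ge\log k$, then $|K_{v,s}|\le2^{s^2}$, so
Fact~\ref{fact:ruzic} gives a dictionary for $K_{v,s}$ in time $O(s+1)$ per key.
By~\eqref{eq:side}, all these dictionaries together cost $O(N)$. If $s<\log k$,
we keep the sorted array. Consequently, a lookup $\ext(X,v)$ with
$\set(X)\subsetneq P_v$ and known size $s=|X|$ takes time $O(1)$ if
$s\ge\log k$, and time $O(1+\log^2k)$ by binary search otherwise.

\emph{Sweeps.} A \emph{sweep} of $v$ begins when $v$ is moved in a DAG $D$ with
$\tp(D)<v$, and it ends when this move is undone. Its moves produce
$D^v,(D^v)^v,\dots$ In between, the algorithm moves larger vertices, but it
undoes those moves before it moves $v$ again. Every move belongs to a sweep, and
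each vertex has at most one sweep in progress.

Let $u_\ell\to\dots\to u_1\to u_0=v$ be the unique maximal path of covered edges
in $D$ that ends in $v$. Let $X_j$ be the record $\pa[u_j]$ at the beginning of
the sweep. Since $\Pa_D(v)=P_v$, we have for $1\le j\le\ell$
\begin{equation}\label{eq:chain}
u_j=\own(X_{j-1}),\qquad \Fa_D(u_j)=\set(X_{j-1}),\qquad
\set(X_j)=P_v\setminus\{u_1,\dots,u_j\}.
\end{equation}
In particular $\ell\le k=|P_v|$.

We claim that after $i$ moves of the sweep, $\pa[v]=X_i$, and that the fields of
$u_j$ for $j>i$ and the owners of $X_j$ for $j\ge i$ are as in $D$. This is
clear for $i=0$. If it holds for $i$, the next move reverses $u_{i+1}\to v$ and
sets $\pa[v]=X_{i+1}$. It writes only to the fields of $v$ and $u_{i+1}$, to the
owner of $X_i$, and to the owners of two records whose sets contain $v$. No
$\set(X_j)$ contains $v$, so the claim follows. Hence the $j$-th move asks for
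$\ext(X_j,v)$.

\emph{Looking ahead.} Each sweep has an auxiliary process, its \emph{scout}. For
$j=1,\dots,\ell$, the scout finds $u_j=\own(X_{j-1})$ and $X_j=\pa[u_j]$,
computes $\ext(X_j,v)$, and stores this $j$-th answer in an array of length $k$
reserved for $v$. These arrays and the states of the scouts take $O(N)$ space.

As $|X_j|=k-j$, a binary search occurs only for $j>k-\log k\ge k/3$. All binary
searches together take time $O(1+\log^3k)=O(k)$. Thus there is an absolute
constant $c$ such that, for every $j\le\ell$, the first $j$ answers take at most
$cj$ instructions.

We run the scout for $2c$ instructions directly before each move of the sweep,
and discard it when the sweep ends. When the $i$-th move is made, the first
$\min(2i,\ell)$ answers are ready. After $i$ moves, the scout works only on
indices $j>i$, so by the claim it reads the same values as it would in $D$. Each
move therefore finds its answer in the array, at constant cost.
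\end{proof}

\subsection{Section~\ref{sec:pdag}}\label{app:pdag}
Fact~\ref{fact:fks} is too slow to provide a dictionary for $F$ during the
preprocessing, so we build one while the enumeration runs. Until it is ready, we
exploit that early DAGs have few inverted edges on their covered paths.

\begin{lemma}\label{lem:early}
If $D$ is the $t$-th node of $T_F$ entered by the algorithm, then every directed
path of covered edges in $D$ contains at most $2\log t$ inverted edges.
\end{lemma}

\begin{proof}
Let $a_z(D)$ be the number of inverted edges with tail $z$, and let
$a(D)=(a_1(D),\dots,a_n(D))$. By Lemma~\ref{lem:tree}, every DAG in the subtree
of a successor $D^z$ agrees with $D$ in $a_1,\dots,a_{z-1}$ and exceeds it in
$a_z$. Successors are visited in decreasing order of $z$, so the nodes are
entered in strictly increasing lexicographic order of their vectors $a$.

Suppose a path of covered edges in $D$ contains $\delta$ inverted edges. Taking
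every other one of these gives $\lceil\delta/2\rceil$ edges without common
endpoints. A reversal changes only the parents of its two endpoints, so the
chosen edges stay covered when others among them are reversed. Reversing any
subset of them restores their directions from $D_0$ and gives a member $D'$ of
$[D_0]_F$ with $a(D')\le a(D)$ in every coordinate. These
$2^{\lceil\delta/2\rceil}$ DAGs are entered no later than $D$, whence
$t\ge2^{\delta/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
We use the tables, sweeps and scouts from the proof of Lemma~\ref{lem:lookup}.
The path $u_\ell\to\dots\to u_0=v$ is defined as before, without regard to $F$,
so fixed edges merely make a sweep stop earlier. The $j$-th answer of the scout
now also says whether $u_j\to v$ is fixed. The test after the $i$-th move finds
$\own(\pa[v])=\nil$ if $i=\ell$. Otherwise it needs answer $i+1\le2i$, which is
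ready. It therefore suffices to show that the first $j$ of the new answers can
be computed in time $O(j)$, with an absolute constant.

Encode edges as integers up to $n^2$. By Fact~\ref{fact:fks}, a dictionary for
$F$ can be built with at most $N^\alpha$ instructions and in $O(N)$ space, for
an absolute constant $\alpha$. We execute one of these instructions at the start
of each call of \texttt{visit}. A scout started after the construction has
finished simply queries the dictionary.

Consider a sweep that starts earlier, in a DAG $D$. Then $D$ is among the first
$N^\alpha$ nodes entered. By Lemma~\ref{lem:early}, the path of the sweep has
$\delta\le2\alpha\log N$ inverted edges. During the preprocessing, we store each
$P_v$ as an increasing array with the fixed edges marked. We cut it into chunks
of $b=\lceil\log N\rceil$ consecutive entries, the last possibly shorter, and
apply Fact~\ref{fact:fusion} to each chunk. This takes time and space $O(N)$.
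Starting from any position, we can now locate an element that is $x$ positions
away in time $O(1+x/b)$: walk from chunk to chunk, comparing the element with
their first and last entries, and finish with a rank query.

By~\eqref{eq:chain}, the position of $u_j$ in $P_v$ is
\[
\rk[u_j]+e_j,\qquad\text{where } e_j=|\{\,i \mid 1\le i<j,\ u_i<u_j\,\}|.
\]
Here $\rk[u_j]$ has the same value as in $D$, since the moves of the sweep
change only $\rk[v]$. Put $e_0=0$. The scout searches for $u_j$ starting from
position $\rk[u_j]+e_{j-1}$. This is a valid position, because
$\rk[u_j]\le k-j+1$ and $e_{j-1}\le j-1$. In time $O(1+|e_j-e_{j-1}|/b)$ it
finds the mark of the edge $u_j\to v$, and it learns $e_j$.

We have $e_1=e_0=0$. If $j\ge2$ and $u_j<u_{j-1}$, then every index counted by
$e_j$ is also counted by $e_{j-1}$. So the sequence $(e_j)$ can increase only
where the edge $u_j\to u_{j-1}$ is inverted. Up to index $j$, it thus increases
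at most $\delta$ times, each time by less than $j$. As it starts at zero and is
nonnegative, its total decrease is at most its total increase. Hence
$\sum_{i=1}^{j}|e_i-e_{i-1}|\le2\delta j$, and the first $j$ searches take time
$O(j+\delta j/b)=O(j)$.
\end{proof}

\end{document}
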